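# SHARP ITERATION COMPLEXITY OF A VISCOSITY METHOD WITH PRESCRIBED, MODERATELY LONG STEPS FOR RELAXED COCOERCIVE VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much the viscosity scheme of Qin, Kang, Su and Shang gains from tuning its control sequences. The mapping is relaxed $(\mu,\nu)$-cocoercive and $L$-Lipschitz, $\kappa=L/(\nu-\mu L^2)\to\infty$, and the controls are prescribed in advance, with steps at most $\kappa^{1/6}/L$. For fixed $\varepsilon\le 1/2$, the least number of iterations that guarantees relative error $\varepsilon$ is
$$(1+o(1))\,\frac{\kappa^2\ln^2(1/\varepsilon)}{2\ln\kappa}.$$
Without viscosity it is $(2+o(1))\kappa^2\ln(1/\varepsilon)$. We also find the leading term when $\varepsilon$ is polynomially small in $\kappa$; the formula changes at $\varepsilon=\kappa^{-2}$.

## 1. Introduction and preliminaries

Projection methods have accompanied the theory of variational inequalities since its beginnings in the work of Stampacchia [14]. They are often supplied with a viscosity term, whose purpose is to select one solution among many. This paper measures what such a term does for speed when the solution is unique.

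Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$, and $P_C$ is the metric projection. For $A:C\to H$, the set $VI(C,A)$ consists of all $x\in C$ with $\langle Ax,y-x\rangle\ge0$ for every $y\in C$. We use the following notions, in which $x,y$ range over $C$.

(a) $A$ is *$m$-strongly monotone* if $\langle Ax-Ay,x-y\rangle\ge m\|x-y\|^2$.

(b) $A$ is *relaxed $(\mu,\nu)$-cocoercive* if $\langle Ax-Ay,x-y\rangle+\mu\|Ax-Ay\|^2\ge\nu\|x-y\|^2$.

(c) $T:C\to C$ is a *$k$-strict pseudocontraction*, $0<k<1$, if $\|Tx-Ty\|^2\le\|x-y\|^2+k\|(I-T)x-(I-T)y\|^2$. Its fixed point set is $F(T)$.

Halpern [4] introduced the anchored iteration $x_{n+1}=\alpha_nx_1+(1-\alpha_n)Sx_n$ for a nonexpansive $S$. Moudafi [7] replaced the anchor by a contraction $f$, and Iiduka and Takahashi [5] combined the anchor with a projected step for a cocoercive mapping.

Qin, Kang, Su and Shang [10] treated a relaxed $(\mu,\nu)$-cocoercive, $L$-Lipschitz mapping $A$ and a $k$-strict pseudocontraction $T$ with $F(T)\cap VI(C,A)\neq\emptyset$. With $S=kI+(1-k)T$, their scheme is
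$$
\begin{cases}
z_n=\omega_nx_n+(1-\omega_n)P_C(x_n-t_nAx_n),\\
y_n=\delta_nSx_n+(1-\delta_n)z_n,\\
x_{n+1}=\alpha_nf(x_n)+\beta_nx_n+\gamma_ny_n .
\end{cases}\tag{1.1}
$$
They proved strong convergence under asymptotic conditions on the controls and the restriction
$$0<t_n\le 2m/L^2,\qquad m:=\nu-\mu L^2. \tag{1.2}$$

Such an $A$ is $m$-strongly monotone, so there is only one solution $x^*$; see Saeidi [13]. The viscosity term therefore has nothing to select. Put $\kappa=L/m$. The plain projection method reaches relative error $\varepsilon$ in about $2\kappa^2\ln(1/\varepsilon)$ iterations. Methods with an extrapolation step need only $O(\kappa\ln(1/\varepsilon))$ iterations [8], but (1.1) has no such step.

The closest recent work concerns the anchored forward method
$$x_{n+1}=\alpha_nx_1+(1-\alpha_n)(x_n-h_nBx_n) \tag{1.3}$$
for a monotone Lipschitz $B$, studied by Ryu, Yuan and Yin [12]. Surina et al. [15] obtained the residual bound $O(n^{-1/2})$, and Cai and Zheng [1] extended it to constrained problems; see also Chen [2]. For contractions, Park and Ryu [9] found the optimal Halpern weights, which leave the geometric rate unchanged. We have not found in the literature a bound of order $o(\kappa^2)$ for (1.1) or (1.3) with general nonlinear mappings.

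In this paper, we prove such a bound, and show that its leading constant is optimal among prescribed controls with $t_n\le\kappa^{1/6}/L$. This range is far wider than (1.2), which reads $t_n\le2/(\kappa L)$. For fixed accuracy, the optimal control uses viscosity briefly and then switches it off, with a step that exceeds the bound (1.2) by a factor of order $\ln\kappa$.

We need four lemmas. After replacing $A,\mu,\nu,t_n$ by $A/L,\mu L,\nu/L,Lt_n$, we may take $L=1$ and $m=1/\kappa$. We do so in the lemmas and in all proofs. The first lemma is standard.

**Lemma 1.1.** *Let $A$ be $m$-strongly monotone and $1$-Lipschitz, let $x^*\in VI(C,A)$, and put $W=P_C(I-tA)$ with $t>0$. Then $W$ fixes $x^*$, has Lipschitz constant at most $(1-2tm+t^2)^{1/2}$, and satisfies*
$$(1+tm)\|Wx-x^*\|\le\|x-x^*\|+t\|Wx-x\|,\qquad x\in C.$$

*Proof.* The Lipschitz bound follows by expanding $\|(I-tA)x-(I-tA)y\|^2$, and $Wx^*=x^*$ restates $x^*\in VI(C,A)$. For $y=Wx$, the inequalities characterizing $y$ and $x^*$ give $\langle y-x+t(Ax-Ax^*),y-x^*\rangle\le0$. Hence
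$$(1+tm)\|y-x^*\|^2\le\langle x-x^*+t(Ay-Ax),\,y-x^*\rangle. \qquad\square$$

The next lemma uses the defect operator from Halmos' dilation [3].

**Lemma 1.2.** *Let $0\le b\le1/2$ and $B=M+G:\mathbb R^d\to\mathbb R^d$. Suppose that $G$ is $b$-Lipschitz and that $M$ is linear, with $\|M\|\le1-b$ and*
$$\langle Mx,x\rangle\ge(m+(1+4\mu)b)\|x\|^2 .$$
*Let $C=\mathbb R^d\times\{0\}\subset\mathbb R^{2d}$. Then there is a relaxed $(\mu,\nu)$-cocoercive, $1$-Lipschitz mapping $A:C\to\mathbb R^{2d}$ with $P_CA(x,0)=(Bx,0)$. In particular, $VI(C,A)$ corresponds to the zeros of $B$.*

*Proof.* Put $D=((1-b)^2I-M^{\mathsf T}M)^{1/2}$ and $A(x,0)=(Bx,Dx)$. The map $x\mapsto(Mx,Dx)$ multiplies norms by $1-b$. So increments satisfy $(1-2b)\|\Delta x\|\le\|\Delta A\|\le\|\Delta x\|$, and
$$\langle\Delta A,\Delta x\rangle+\mu\|\Delta A\|^2\ge\big(m+4\mu b+\mu(1-4b)\big)\|\Delta x\|^2=\nu\|\Delta x\|^2.\qquad\square$$

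**Lemma 1.3** (two-constants theorem; see [11, Section 4.3]). *Let $J$ be a boundary arc of a bounded Jordan domain, and let $q\ge0$. If a polynomial $E$ satisfies $|E|\le1$ on the domain and $|E|\le e^{-q}$ on $J$, then $|E(\xi)|\le e^{-q\omega(\xi)}$ in the domain, where $\omega(\xi)$ is the harmonic measure of $J$ at $\xi$.*

**Lemma 1.4.** *Let $0<\eta<1/20$, and put*
$$\Omega=\{\xi\in\mathbb C:\operatorname{Re}\xi\ge0,\ |\xi|\le1-\eta\},\qquad Y=[1-4\eta,1-2\eta].$$
*There are $c,K>0$, depending only on $\eta$, and probability densities $k_U$ on $Y$, depending only on $\eta$ and $U\ge4$, such that the following hold for every polynomial $E$, every $q\geq 0$ and every $0<x\le1/4$.*

(a) *If $|E|\le1$ on $\Omega$ and $|E|\le e^{-q}$ on $iY$, then $|E(x)|\le e^{-cqx}$.*

(b) *If $|E-1|\le e^U$ on $\Omega$ and $|E-1|\le\exp(-KU^{3/2}x^{-2})$ on $[x,2x]$, then $\int_Y|E(iy)|k_U(y)\,dy\ge1/2$.*

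*Proof.* Put $\varrho=1-\eta$. Harmonic measure is conformally invariant. In a half-plane, the harmonic measure of a boundary segment $J$ at a point of height $h$ is at least $|J|h/(\pi d^2)$, where $d$ is the largest distance from the point to $J$.

(a) The map $\varrho/\xi-\xi/\varrho$ takes the interior of $\Omega$ onto the right half-plane. It takes $iY$ to a fixed boundary segment, and $x$ to a real point of order $1/x$. The harmonic measure is therefore at least $cx$, and Lemma 1.3 applies.

(b) Put $\sigma=\eta/\sqrt{2U}$. The map $-(\xi^2/\varrho^2+\varrho^2/\xi^2)$ takes the interior of the upper half of $\Omega$ onto the upper half-plane. It takes $[x,2x]$ to a segment whose length and distance from the origin are of order $x^{-2}$. It takes the points of $\sigma+iY$ to bounded points of height at least $c\sigma$. The harmonic measure there is at least $c\sigma x^2$. If $K$ is large enough, Lemma 1.3 applied to $e^{-U}(E-1)$ gives $|E-1|\le e^{-U}$ on $\sigma+iY$.

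Let $k(\xi)=\exp\big((\xi-i(1-3\eta))^2/\sigma^2\big)$, and integrate $(E-1)k$ around the rectangle $[0,\sigma]+iY$. Each horizontal side contributes at most $\sigma e^{1-U}$, and the right side at most $\sqrt\pi\,\sigma e^{1-U}$. By Cauchy's theorem,
$$\Big|\int_Y(E(iy)-1)k(iy)\,dy\Big|\le\frac\sigma2\le\frac12\int_Yk(iy)\,dy .$$
Take $k_U(y)$ proportional to $k(iy)$. $\square$

## 2. Main results

Fix $\mu,L,p>0$ and $\bar\alpha\in(0,1)$. We let $\nu\downarrow\mu L^2$, so that $\kappa\to\infty$.

An *instance* consists of $H,C,A,T$ as in (1.1), a contraction $f:C\to C$ with coefficient $\alpha\in[0,\bar\alpha]$, and a point $x_1\in C$. We measure errors relative to
$$R=\max\{\|x_1-x^*\|,\ \|f(x^*)-x^*\|/(1-\alpha)\},$$
which is the bound for $\|x_n-x^*\|$ used in [10]. If $f\equiv x_1$, we take $\alpha=0$, and $R=\|x_1-x^*\|$.

A *control of length $N$* consists of numbers $\alpha_n,\beta_n,\gamma_n,\delta_n,\omega_n\in[0,1]$ and $t_n$, for $1\le n\le N$, such that
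$$\alpha_n+\beta_n+\gamma_n=1,\qquad 0\le t_n\le\kappa^{1/6}/L .$$
No monotonicity or regularity in $n$ is required. The control is *$\varepsilon$-accurate* if (1.1) gives $\|x_{N+1}-x^*\|\le\varepsilon R$ for every instance. It may depend on $\mu,\nu,L,\bar\alpha$ and $\varepsilon$, but not on the instance.

**Theorem 2.1.** *Let $N(\kappa,\varepsilon)$ be the least length of an $\varepsilon$-accurate control, prescribed in advance and with steps at most $\kappa^{1/6}/L$. Put $\ell=\ln(1/\varepsilon)$ and $\Lambda=\ln\kappa$. As $\kappa\to\infty$, uniformly for $\kappa^{-p}\le\varepsilon\le1/2$,*
$$
N(\kappa,\varepsilon)=(1+o(1))\,\kappa^2\Phi,\qquad
\Phi=\begin{cases}\ell^2/(2\Lambda),&\varepsilon\ge\kappa^{-2},\\[2pt]2(\ell-\Lambda),&\varepsilon\le\kappa^{-2}.\end{cases}
$$
*The lower bound already holds for instances with $\dim H\le10$, $C$ a subspace, $T=I$ and $f\equiv x_1$.*

*Proof.* Elementary calculus gives
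$$\Phi=\min_{u\ge\ell}\frac{u^2}{2(u-\ell+\Lambda)},\qquad\text{with minimizer } u_0=\max\{\ell,\,2(\ell-\Lambda)\}. \tag{2.1}$$
Fix $\eta\in(0,1/20)$ and let $\kappa$ be large. The letters $c,K$ denote positive constants that depend only on $\eta,\mu,p,\bar\alpha$ and may change from line to line. Constants in $O(\eta)$ depend only on $p$. It suffices to prove both bounds up to a factor $1+O(\eta)$.

**Step 1. The upper bound.** Put
$$u=(1+\eta)u_0,\qquad Q=2\big(u_0-\ell+(1-\eta)\Lambda\big),\qquad t=\frac Q{\kappa u},\qquad a=\frac{\Lambda^4}{\kappa^2},$$
and let $N_1=\lceil\kappa^2/\Lambda^2\rceil$ and $N_2=\lceil\kappa^2u^2/Q\rceil$. Since $\Phi\ge c/\Lambda$, we have $N_1+N_2\le(1+O(\eta))\kappa^2\Phi$. Also $t\le K\Lambda/\kappa$, so $t^2=o(a)$.

Take $t_n=t$ and $\beta_n=\delta_n=\omega_n=0$. Take $\alpha_n=a$ in the first $N_1$ iterations and $\alpha_n=0$ in the next $N_2$.

Let $W=P_C(I-tA)$. The first phase iterates $\Psi=af+(1-a)W$. This map has Lipschitz constant at most $1-a'$, where
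$$a'=a(1-\alpha)-t^2/2=(1-o(1))\,a(1-\alpha),$$
and it moves $x^*$ by at most $a(1-\alpha)R$. By induction, the iterates stay within $(1+o(1))R$ of $x^*$. Hence $\hat x=x_{N_1+1}$ satisfies
$$\|\hat x-W\hat x\|\le\|\hat x-\Psi\hat x\|+a\|f(\hat x)-W\hat x\|\le3Re^{-c\Lambda^2}+3aR\le4aR .$$

In the second phase, Lemma 1.1 gives $\|W^{n+1}\hat x-W^n\hat x\|\le4aR\,e^{n(t^2/2-tm)}$. Apply the last inequality of that lemma at $W^n\hat x$, multiply by $(1+tm)^n$, and sum over $0\le n<N_2$. This yields
$$(1+tm)^{N_2}\|W^{N_2}\hat x-x^*\|\le(1+o(1))R+4aR\,tN_2\,e^{N_2t^2/2}.$$
Here
$$a\,tN_2\le K\Lambda^5/\kappa,\qquad e^{N_2t^2/2}\le2\kappa^{1-\eta}\varepsilon e^{u_0},\qquad(1+tm)^{N_2}\ge e^{(1+\eta/2)u_0}.$$
Since $e^{-u_0}\le\varepsilon\le1/2$, the final error is at most $2^{-\eta/2}(1+o(1))\varepsilon R\le\varepsilon R$.

**Step 2. Reduction for the lower bound.** Take an $\varepsilon$-accurate control of length $N$. We may assume $N\le\kappa^2\Phi\le K\kappa^2\Lambda$.

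We use the instances of Lemma 1.2 with $T=I$ and $f\equiv x_1=0$. For these, (1.1) becomes
$$x_{n+1}=a_n(x_n-h_nBx_n),\qquad a_n=1-\alpha_n,\qquad 0\le h_n\le\bar h:=\kappa^{1/6}, \tag{2.2}$$
where $a_nh_n=\gamma_n(1-\delta_n)(1-\omega_n)t_n$. If $a_n=0$, the iteration returns to $x_1$, and if $h_1=0$, it stays there. Deleting initial indices, we may therefore assume that all $a_n>0$ and that $h_1>0$.

First take $Bx=m(x-1)$ on $\mathbb R$, with $b=0$ in Lemma 1.2. Its errors $e_n=1-x_n$ satisfy
$$e_1=1,\qquad e_{n+1}=\alpha_n+a_n(1-mh_n)e_n,\qquad e_{N+1}\le\varepsilon. \tag{2.3}$$
This will force a large sum of steps.

A second family of mappings will limit the sum of their squares. It has three parts: a slow clock $(s,r)$, an oscillator $w$ excited by the clock, and a coordinate $v$ that accumulates $|w|$. Long steps amplify the oscillator. The coordinate $v$ prevents the control from letting $w$ become huge and cancelling it later.

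**Step 3. The clock.** Put $\lambda=4m$ and $s_1=r_1=0$, and define
$$s_{n+1}=a_n\big(s_n+\lambda h_n(1-s_n)\big),\qquad r_{n+1}=a_n\big(r_n+\lambda h_n(s_n-r_n)\big).$$
Then $0\le r_n\le s_n\le1$. For $n\ge2$ we have $s_n>0$, and we put $\rho_n=r_n/s_n$ and $d_n=\lambda(1-s_n)/s_n$. Thus $\rho_2=0$, $s_{n+1}=a_ns_n(1+h_nd_n)$, and
$$\rho_{n+1}=\frac{\rho_n+\lambda h_n(1-\rho_n)}{1+h_nd_n}=\rho_n+\frac{\lambda h_n}{1+h_nd_n}\Big(1-\frac{\rho_n}{s_n}\Big). \tag{2.4}$$
Since $\lambda h_n\le s_n(1+h_nd_n)$, the number $\rho_{n+1}$ lies between $\rho_n$ and $s_n$.

Induction gives three comparisons:
$$1-s_n\le e_n,\qquad(1-r_n)+2(1-s_n)\le3e_n,\qquad 2r_n+\lambda\bar hs_n-s_n^2\ge0 .$$
To check them, write $k=\lambda h_n$. Before the multiplication by $a_n$, the first left side is multiplied by $1-k$, and the second by at most $1-k/2$. Both factors are at most $1-mh_n$, so (2.3) applies. The third expression becomes at least $1-k$ times its old value, because $((1-k)s+k)^2\le(1-k)s^2+2ks+k\lambda\bar h$. Multiplying $(s,r)$ by $a_n$ keeps it nonnegative. Consequently
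$$s_{N+1}\ge1/2,\qquad e_n\ge\max\{1-2\rho_n-\lambda\bar h,\ (1-\rho_n)/3\}. \tag{2.5}$$

Let $\Theta=[\theta_0,\theta_0+\eta]$, where
$$\theta_0=\eta\ \text{ if }\ \ell\le\sqrt\Lambda,\qquad\theta_0=1-2\eta\ \text{ if }\ \ell>\sqrt\Lambda .$$
By (2.5), $\rho_n\le\theta_0+\eta$ implies $e_n\ge1-5\eta$ in the first case and $e_n\ge\eta/3$ in the second. In each case the bound exceeds $\varepsilon$, so $\rho_{N+1}>\theta_0+\eta$.

For $\theta\in\Theta$, let $j=j(\theta)\in[2,N]$ be the last index with $\rho_j<\theta$, and put
$$u(\theta)=m\sum_{n=j+1}^Nh_n,\qquad Q(\theta)=\sum_{n=j+1}^N\ln(1+h_n^2).$$
We record three estimates.

By (2.3), $e_j\prod_{n\ge j}(1-mh_n)\le\varepsilon$. Using the lower bounds for $e_j$, together with $\ell\ge\ln2$ and $m\bar h\to0$, we get
$$u(\theta)\ge(1-15\eta)\ell. \tag{2.6}$$

Apply the Cauchy–Schwarz inequality to the steps $h_n\le\eta$, and count the remaining steps. This gives
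$$\kappa u(\theta)\le\sqrt{(1+\eta)NQ(\theta)}+2\eta^{-2}\bar hQ(\theta). \tag{2.7}$$

For $n>j$ we have $\rho_n\ge\theta_0$, and (2.4) gives $1+h_nd_n=\frac{\rho_n}{\rho_{n+1}}\big(1+\lambda h_n\frac{1-\rho_n}{\rho_n}\big)$. Therefore
$$\prod_{n>j}(1+h_nd_n)\le\theta_0^{-1}e^{\Gamma u(\theta)},\qquad\Gamma=4(1-\theta_0)/\theta_0. \tag{2.8}$$

**Step 4. The test mappings.** Put
$$m'=(1+\eta)m,\qquad b=\frac{\eta m}{1+4\mu},\qquad b_1=\frac{\eta b}8,\qquad\chi(s)=\min\{1,2s/\eta\}.$$
Let $\Omega$ and $Y$ be as in Lemma 1.4. Take $\zeta\in m'+\Omega$ and a measurable $\varphi:\Theta\to\mathbb C$ with $|\varphi|\le1$. On the triangle $0\le r\le s\le1$ define
$$g(s,r)=b_1\big(\zeta s+\lambda(1-s)\big)\,\chi(s)\int_\Theta\varphi(\theta)\mathbf 1_{\{r/s<\theta\}}\,d\theta,\qquad g(0,0)=0 .$$

The integral is a $1$-Lipschitz function of $r/s$, bounded by $1$. Its product with $\chi(s)$ is therefore $6/\eta$-Lipschitz, and $g$ is $b$-Lipschitz. Extend $g$ to $\mathbb R^2$ by composing it with the projection onto the triangle.

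On $\mathbb R\times\mathbb R\times\mathbb C\times\mathbb R=\mathbb R^5$ put
$$B(s,r,w,v)=\big(\lambda(s-1),\ \lambda(r-s),\ \zeta w-g(s,r),\ \lambda v-b|w|\big).$$
Lemma 1.2 applies with $G=(-\lambda,0,-g,-b|w|)$, because the linear part is $m'$-strongly monotone and has norm at most $1-b$. The zero of $B$ is $(1,1,0,0)$. The iterates (2.2) have the form $(s_n,r_n,w_n,v_n)$ with the clock of Step 3, and accuracy gives
$$|w_{N+1}|\le\sqrt2\,\varepsilon,\qquad|v_{N+1}|\le\sqrt2\,\varepsilon. \tag{2.9}$$

Dividing the recursion for $w_n$ by $s_{n+1}$, we find for $n\ge2$ that
$$w_n=b_1s_n\int_\Theta\varphi(\theta)V_n(\theta,\zeta)\,d\theta, \tag{2.10}$$
where $V_2=0$ and
$$V_{n+1}=\frac{(1-h_n\zeta)V_n+h_n(\zeta+d_n)\chi(s_n)\mathbf 1_{\{\rho_n<\theta\}}}{1+h_nd_n}. \tag{2.11}$$
Each $V_n$ is a polynomial in $\zeta$ that does not depend on $\varphi$. For real $\zeta\in[0,1/\bar h]$, (2.11) is a convex combination, so $0\le V_n\le1$.

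Put $E_\theta(\xi)=V_{j+1}(\theta,m'+\xi)$. The indicator in (2.11) vanishes for $n>j$. For $y\in Y$ and $0\le h\le\bar h$ we have
$$|1-h(m'+iy)|^2\ge(1-hm')^2(1+h^2)^{y^2}.$$
Together with (2.8), this gives the amplification estimate
$$|V_{N+1}(\theta,m'+iy)|\ge\theta_0\,|E_\theta(iy)|\exp\Big(\tfrac12(1-4\eta)^2Q(\theta)-(1+2\eta+\Gamma)u(\theta)\Big). \tag{2.12}$$
It remains to show that the control cannot make $E_\theta(iy)$ small for most $\theta$ and $y$.

**Step 5. Bounds on the half-disc.** The points $\rho_n$ cut the interior of $\Theta$ into at most $N+1$ open intervals. On each of them, $j(\theta)$ and all the polynomials $V_n(\theta,\cdot)$ are constant in $\theta$. Call $\theta$ *regular* if its interval $P$ has length at least $\kappa^{-3}$. The other points of $\Theta$ have total measure $o(1)$.

Fix a regular $\theta$, and write $u=u(\theta)$ and $Q=Q(\theta)$. Since $P\subset(\rho_j,\rho_{j+1})$, (2.4) gives
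$$\frac{\lambda h_j}{1+h_jd_j}\ge\kappa^{-3},\qquad s_j>\rho_j\ge\theta-\lambda\bar h\ge\eta/2. \tag{2.13}$$

Choose $\varphi=\mathbf 1_P$. All terms in the recursion
$$v_{n+1}=a_n\big((1-\lambda h_n)v_n+bh_n|w_n|\big)$$
are nonnegative. Keeping only the contribution of $w_j$, we obtain
$$\frac{v_{N+1}}{s_{N+1}}\ge\frac{bh_j}{1+h_jd_j}\;b_1|P|\,|V_j(\theta,\zeta)|\prod_{n>j}\frac{1-\lambda h_n}{1+h_nd_n}.$$
By (2.5), (2.8), (2.9) and (2.13), it follows that $|V_j(\theta,\zeta)|\le e^{K(\Lambda+u)}$ for every $\zeta\in m'+\Omega$. One more application of (2.11) yields
$$|E_\theta|\le e^{K(\Lambda+u)}\quad\text{on }\Omega. \tag{2.14}$$

The same choice of $\varphi$ in (2.9) and (2.10) gives $|V_{N+1}|\le K\kappa^4$. By (2.12),
$$|E_\theta|\le e^{K(\Lambda+u)-Q/4}\quad\text{on }iY .$$
Put $x=1/(4\bar h)$. Positivity in (2.11), together with (2.13) and $x\ge\lambda$, shows that $E_\theta(x)\ge\kappa^{-3}$. Lemma 1.4(a), applied to $e^{-K(\Lambda+u)}E_\theta$, now gives $Q\le K\bar h(\Lambda+u)$.

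Insert this in (2.7). Since $N\le K\kappa^2\Lambda$ and $\bar h^2=o(\kappa)$,
$$u\le K\sqrt{\Lambda\bar h(\Lambda+u)}+o(\Lambda+u),$$
and so $u\le K\Lambda\bar h$. In view of (2.14), we can fix $U=K\Lambda\bar h$ such that every regular $\theta$ satisfies
$$u(\theta)+1\le U,\qquad|E_\theta-1|\le e^U\quad\text{on }\Omega. \tag{2.15}$$

**Step 6. The oscillator is excited.** Put $\tau=\eta/(32U)$. Call $\theta$ *good* if it is regular, lies in the upper half of $\Theta$, and satisfies $1-\rho_j/s_j\ge\tau$.

Choose a regular $\theta_1$ in the lower half of $\Theta$. Every $\theta$ in the upper half has $j(\theta)\ge j(\theta_1)$ and lies in $(\rho_j,\rho_{j+1}]$. By (2.4) and (2.15), those with $1-\rho_j/s_j<\tau$ have total measure at most
$$\tau\lambda\sum_{n\ge j(\theta_1)}h_n\le4\tau U=\eta/8 .$$
Hence the set $\Theta_*$ of good points has measure at least $\eta/4$.

Fix a good $\theta$. Then $\rho_j\ge\theta_0$ and $s_j-\rho_j\ge\tau\theta_0$. Let $j'\in[2,j]$ be the least index with $\lambda\sum_{j'\le n<j}h_n<\tau\theta_0$. Since $s_{n+1}\le s_n+\lambda h_n$, we have
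$$s_n>\rho_j\ge\theta_0\qquad\text{for }j'\le n\le j .$$
In particular $j'>2$, because $s_2\le\lambda\bar h$. The minimality of $j'$ then gives
$$\sum_{j'\le n<j}h_n\ge\tau\theta_0/\lambda-\bar h\ge c\kappa/U .$$

Recall that $\rho_{n+1}$ lies between $\rho_n$ and $s_n$. Backward induction therefore shows that $\rho_n\le\rho_j<\theta$ for $j'\le n\le j$. For these $n$, (2.11) reads
$$V_{n+1}-1=\frac{1-h_n\zeta}{1+h_nd_n}\,(V_n-1).$$
For $\zeta\in m'+[x,2x]$ we have $|V_{j'}-1|\le1$. Consequently
$$|E_\theta-1|\le\exp\big(-c\kappa/(U\bar h)\big)\quad\text{on }[x,2x].$$
The hypotheses of Lemma 1.4(b) hold, by (2.15) and because
$$\frac{\kappa/(U\bar h)}{U^{3/2}x^{-2}}\ge c\,\kappa^{1/12}\Lambda^{-5/2}\to\infty .$$
The density $k_U$ does not depend on $\theta$. Integrating over $\Theta_*$, we therefore find a single $y\in Y$ with
$$\int_{\Theta_*}|E_\theta(iy)|\,d\theta\ge\eta/8. \tag{2.16}$$

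**Step 7. Conclusion.** Take $\zeta=m'+iy$, and choose $\varphi$ so that $\varphi V_{N+1}=|V_{N+1}|$. Since $b_1\ge c/\kappa$, (2.5), (2.9) and (2.10) give
$$\int_\Theta|V_{N+1}(\theta,\zeta)|\,d\theta\le K\kappa\varepsilon .$$
Compare this with (2.12) and (2.16). For some good $\theta$, the numbers $u=u(\theta)$ and $Q=Q(\theta)$ satisfy
$$\tfrac12(1-4\eta)^2Q\le X:=\Lambda-\ell+(1+2\eta+\Gamma)u+K .$$
In particular $Q\le K(\Lambda+u)$. As $u\ge c$ by (2.6), the last term of (2.7) is $o(\kappa u)$. Thus
$$N\ge(1-O(\eta))\,\frac{\kappa^2u^2}{2X}. \tag{2.17}$$

If $\ell\le\sqrt\Lambda$, use $X\le\Lambda+Ku$. The function $u^2/(\Lambda+Ku)$ is increasing, so (2.6) and (2.17) give $N\ge(1-O(\eta))\kappa^2\ell^2/(2\Lambda)$.

If $\ell>\sqrt\Lambda$, then $\Gamma\le10\eta$. Put $u'=u/(1-15\eta)\ge\ell$. Since $\ell\le p\Lambda$, we have $u'\le(1+p)(u'-\ell+\Lambda)$. Hence $X\le(1+O(\eta))(u'-\ell+\Lambda)$, and (2.1) and (2.17) give $N\ge(1-O(\eta))\kappa^2\Phi$. This completes the proof. $\square$

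The first corollary shows that, at fixed accuracy, the logarithmic gain requires both the viscosity term and steps beyond (1.2).

**Corollary 2.1.** *In the setting of Theorem 2.1, the following hold.*

(a) *Among controls with all $\alpha_n=0$, the least $\varepsilon$-accurate length is $\lceil2\ell/|\ln(1-\kappa^{-2})|\rceil$. Hence, for $\kappa^{-2}\le\varepsilon\le1/2$, viscosity divides the least length by $(4+o(1))\Lambda/\ell$.*

(b) *Every $\varepsilon$-accurate control that obeys (1.2) has length at least $(\tfrac12-o(1))\kappa^2\ell$.*

*Proof.* The count in (a) is classical. Lemma 1.1 with $t=m$ gives the upper bound. For the lower bound, take $C=H=\mathbb C$ and $T=I$, and let $A$ be multiplication by $m+i\sqrt{1-m^2}$. Each iteration multiplies the squared error by $1-2h_nm+h_n^2\ge1-m^2$.

For (b), (2.3) gives $(1-2m^2)^N\le\varepsilon$. $\square$

**Corollary 2.2.** *Consider (1.3) with prescribed $\alpha_n\in[0,1]$ and $0\le h_n\le\kappa^{1/6}/L$, on a Hilbert space of dimension at least five. The least number of iterations that guarantees $\|x_{N+1}-x^*\|\le\varepsilon\|x_1-x^*\|$ for every $m$-strongly monotone, $L$-Lipschitz $B$ with zero $x^*$ is $(1+o(1))\kappa^2\Phi$, uniformly for $\kappa^{-p}\le\varepsilon\le1/2$.*

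*Proof.* Step 1 uses only strong monotonicity and Lipschitz continuity. Steps 2–7 use only the iteration (2.2), for mappings $B$ that are $m$-strongly monotone and $1$-Lipschitz. These extend to a larger space by taking a direct sum with $mI$. $\square$

Finally, we show that the nonlinearity of the test mappings cannot be avoided. The proof uses the Poisson mixture known as uniformization [6].

**Proposition 2.1.** *For $\kappa\ge1$ and $0<\varepsilon<1$, there is a control of length $\lceil5\kappa\ln(3/\varepsilon)\rceil$, with $t_n=1/L$, that gives error at most $\varepsilon R$ on every instance in which $C$ is an affine subspace, $A$ is affine and $f\equiv x_1$.*

*Proof.* Put $\tau=\kappa\ln(3/\varepsilon)$ and $N=\lceil5\tau\rceil$. Let $\pi_j=e^{-\tau}\tau^j/j!$ for $1\le j\le N$, and let $\pi_0=1-\sum_{j=1}^N\pi_j$. Take $\beta_n=\delta_n=\omega_n=0$ and
$$\alpha_n=\pi_{N-n}/(\pi_{N-n}+\dots+\pi_N).$$
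Then
$$x_{N+1}-x^*=\sum_{j=0}^N\pi_j(I-M)^j(x_1-x^*),$$
where $M$ is the compression of the linear part of $A$ to $C-x^*$.

We have $\|I-M\|\le\sqrt2$ and $\|e^{-\tau M}\|\le e^{-m\tau}=\varepsilon/3$. The polynomial in $M$ above differs from $e^{-\tau M}$ in norm by at most
$$2e^{-\tau}\sum_{j>N}\frac{(\sqrt2\,\tau)^j}{j!}\le2^{1-N}e^{(2\sqrt2-1)\tau}\le2e^{-\tau}\le\frac{2\varepsilon}3 .\qquad\square$$

**Remark 2.1.** The exponent $1/6$ was chosen to make the estimate in Step 6 work, and we do not claim that it is a threshold. Our lower bound does not cover longer steps, or controls chosen adaptively from the iterates.
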